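# A Sharp Exploration Threshold for Naive Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing algorithms that know nothing about their competitors can still learn to charge high prices together. For bandit learners in a repeated Prisoner's Dilemma, Douglas, Provost and Sundararajan conclude that such *naive collusion* never arises for a class of persistently random algorithms, sometimes arises when randomness vanishes, and always arises for symmetric deterministic algorithms. We determine how much randomness epsilon-greedy agents need for competition to be certain. Suppose that they explore at rates proportional to $(\log t)^{k-1}/t$, possibly with different constants. Let $k^*=\log_2\big(1+\frac{\beta(1-\gamma)}{\gamma(1-\beta)}\big)$, where $\beta$ and $\gamma$ are the normalized collusive and competitive payoffs. If $k>k^*$, the agents learn to compete almost surely, so a polylogarithmic number of exploratory plays suffices. The same holds for rates $t^{-a}$ with $0<a<1$. If $0\le k<k^*$, then with positive probability collusion returns forever and the share of collusive outcomes has limit superior one. Since $k^*>1$, the textbook $1/t$ schedule fails to guarantee competition in every Prisoner's Dilemma. We also give an exact condition for greedy agents to collude from unequal histories.

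## 1 Introduction

Many sellers leave pricing to learning algorithms that observe only their own prices and profits. Such algorithms cannot monitor or deliberately punish a rival, yet they may end up at supracompetitive prices. Firms and regulators therefore need to know which design choices exclude this outcome.

Douglas et al. (2026) call the phenomenon *naive collusion* and relate it to the randomness of the learning policy. Their guarantee of competition concerns persistently random algorithms, which experiment in a fixed fraction of all rounds and so incur linear regret in a stationary market. Their guarantee of collusion concerns symmetric deterministic algorithms with equivalent histories. For algorithms whose randomness vanishes, they find that both outcomes occur. They study decaying epsilon-greedy agents through simulation and an approximation, for geometric decay.

The central question of this paper is: how little exploration is enough to make competition certain?

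We answer it for epsilon-greedy agents with rates $\epsilon_{i,t}=\lambda_i t^{-a}(\log t)^{k-1}$, where $a,\lambda_1,\lambda_2>0$. With collusive payoff $\beta$ and competitive payoff $\gamma$, define

$$\theta=\frac{\beta(1-\gamma)}{\gamma(1-\beta)}>1,\qquad k^*=\log_2(1+\theta)>1. \tag{1}$$

Our central finding is the following classification. It holds for every Prisoner's Dilemma and all $\lambda_1,\lambda_2$.

| Schedule | Exploratory plays by time $t$ | Long-run outcome |
|---|---|---|
| $a<1$ | $t^{1-a+o(1)}$ | Competition almost surely (Proposition 1) |
| $a=1,\ k>k^*$ | order $(\log t)^k$ | Competition almost surely (Proposition 1) |
| $a=1,\ 0\le k<k^*$ | order $(\log t)^k$, or $\log\log t$ if $k=0$ | Recurrent collusion with positive probability (Proposition 2) |
| $a=1,\ k<0$, or $a>1$ | bounded | Permanent collusion with positive probability (Proposition 4) |

Within this family, only the case $a=1$, $k=k^*$ is left open.

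The first two rows lower the exploration needed to guarantee competition from linear to polylogarithmic, with no assumption that policies converge. The third row shows that the exponent $k^*$ cannot be improved. It includes the schedule $\lambda/t$, which has logarithmic regret in stationary problems when $\lambda$ is large enough (Auer et al., 2002). Agents using that schedule try both actions infinitely often, and each episode of collusion between them ends. Nevertheless, with positive probability, a new and much longer episode always follows.

Section 2 reviews related work and Section 3 sets out the model. Sections 4, 5 and 6 treat the schedules in decreasing order of randomness. Section 7 discusses the results. Proofs are in the Appendix.

## 2 Related Work

The closest work is Douglas et al. (2026). We use their game, their description of the state by outcome counts, and their notions of collusion and synchronicity. They build on Hansen et al. (2021), who show that correlated experiments by UCB agents can raise prices. The comparison of synchronicity with $\gamma/\beta$, which our Proposition 3 makes exact, appears in the approximation of Douglas et al. for geometric decay.

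A large literature studies Q-learning, including the simulations of Calvano et al. (2020). Wunder et al. (2010) and Banchio and Mantegazza (2022) find cycles of cooperation and defection in continuous-time models of memoryless learners with constant exploration. Dolgopolov (2024) and Xu and Zhao (2026) use stochastic stability to show that rare epsilon-greedy exploration selects competition when the learning rate is constant. Sample averages never forget, so our process does not reduce to a finite Markov chain, and rare exploration need not select competition. Chica et al. (2025) give conditions under which Q-learners with summable exploration lock in high prices.

Other papers identify algorithms that do not collude. Bichler et al. (2024) treat mean-based learners, and Nisan and Zerah (2026) treat the larger class of domination-avoiding learners. Both classes are defined by comparing actions over the same rounds, whereas our agents evaluate each action only on the rounds in which they played it. Chen et al. (2024) prove convergence to Nash equilibrium for Thompson sampling under a condition on payoffs. They argue along sample paths because inferior actions are updated too rarely for standard stochastic approximation, and we do the same.

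For least-squares sellers who ignore their rivals, Wu and Zeevi (2026) obtain competitive prices under linear exploration and path-dependent limits under sublinear exploration. Lambin (2024) and Baek et al. (2026) show in other models that exploration followed by exploitation can produce high prices. To our knowledge, neither the threshold (1) nor recurrent collusion under the $1/t$ schedule has been established before.

## 3 Setting

### 3.1 The Prisoner's Dilemma

Two players repeatedly choose a high price $H$ or a low price $L$. Payoffs are as follows, with $1>\beta>\gamma>0$.

| | $H$ | $L$ |
|---|---|---|
| $H$ | $(\beta,\beta)$ | $(0,1)$ |
| $L$ | $(1,0)$ | $(\gamma,\gamma)$ |

The state $(w,x,y,z)$ counts past outcomes $(H,H)$, $(H,L)$, $(L,H)$ and $(L,L)$. Round $t$ is played from the state with $w+x+y+z=t$.

### 3.2 Bandit Learning

In the first two rounds, each agent tries each action once, in either order. After that, the value estimates are the sample averages

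$$V_{1,H}=\frac{\beta w}{w+x},\quad V_{1,L}=\frac{y+\gamma z}{y+z},\quad V_{2,H}=\frac{\beta w}{w+y},\quad V_{2,L}=\frac{x+\gamma z}{x+z}.$$

Player $i$ *prefers* $H$ if $V_{i,H}>V_{i,L}$ and prefers $L$ otherwise. With probability $\epsilon_{i,t}\in(0,1]$ it draws an action uniformly, and otherwise it plays its preferred action. It therefore *deviates* from its preferred action with probability $p_{i,t}=\epsilon_{i,t}/2$, independently across players and rounds. We assume that

$$\epsilon_{i,t}=\lambda_i\,t^{-a}(\log t)^{k-1}\quad\text{for all large }t,$$

where $a,\lambda_1,\lambda_2>0$ and $k\in\mathbb R$. Earlier values are arbitrary. Write

$$e_t=p_{1,t}+p_{2,t},\qquad E_i(t)=\sum_{s<t}p_{i,s},\qquad E=E_1+E_2 .$$

A round is *noisy* if some player deviates and *quiet* otherwise.

### 3.3 Defining "Collusion"

A round is *collusive* if both players prefer $H$ and *competitive* if both prefer $L$.

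**Definition 1.** The agents *learn to collude* if all sufficiently late rounds are collusive, and *learn to compete* if all sufficiently late rounds are competitive. They *collude recurrently* if collusive and non-collusive rounds both occur infinitely often and $\limsup_t w(t)/t=1$.

### 3.4 Synchronicity and Reserves

Synchronicity on $H$ is $\xi_{1,H}=w/(w+x)$ for Player 1 and $\xi_{2,H}=w/(w+y)$ for Player 2. Put $\alpha=(\beta-\gamma)/\gamma$, so that $\theta=1+\alpha/(1-\beta)$. Define the *reserves*

$$r_1=\alpha w-x,\qquad r_2=\alpha w-y .$$

The conditions $r_i>0$, $\xi_{i,H}>\gamma/\beta$ and $V_{i,H}>\gamma$ are equivalent. A reserve measures how many more unmatched plays of $H$ it takes to make $H$ look no better than mutual competition.

Let $u=\min(x,y)$, $v=\max(x,y)$, $d=v-u$ and $r=\min(r_1,r_2)=\alpha w-v$. When $d>0$, the player with the larger reserve is the *leader* and the other is the *follower*. In a *leader round* only the leader prefers $H$. In a *follower round* only the follower does. Finally, set

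$$W=(1-\beta)w,\qquad U=\gamma z-W,$$
$$D_1=\gamma z\,r_1-y(W+x),\qquad D_2=\gamma z\,r_2-x(W+y).$$

**Lemma 1.** *Player $i$ prefers $H$ if and only if $D_i>0$, which requires $r_i>0$. Moreover,*

$$D_1-D_2=(y-x)\,U. \tag{2}$$

1. *If $x=y$, the players prefer the same action.*
2. *In a follower round, $U<0$ and $r>u(W+v)/W$.*
3. *In a leader round, $U>0$ and $r\le\theta u$.*
4. *A quiet collusive round is followed by a collusive round.*

Thus disagreement pushes the two histories apart when $U<0$ and draws them together when $U>0$. The next lemma reduces the long-run question to counting collusive rounds.

**Lemma 2.** *Suppose $E(\infty)=\infty$. Almost surely, the agents do not learn to collude. Almost surely, if there are only finitely many collusive rounds, then $r_1,r_2\to-\infty$ and the agents learn to compete.*

## 4 Algorithms Above the Threshold

Lemma 2 says that each episode of collusion ends. To prove convergence we must also show that new episodes stop appearing.

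**Proposition 1 (Polylogarithmic exploration guarantees competition).** *If $0<a<1$, or if $a=1$ and $k>k^*$, then the agents learn to compete almost surely.*

To see where $k^*$ comes from, take $a=1$ and consider a long episode of collusion that ends at time $S$. Player 1, say, has learned to undercut. By then Player 2 has deviated about $E_2(S)$ times, so $x\approx E_2(S)$.

Player 2 keeps returning to $H$, and its reserve falls. It gives up while its estimate of $H$ is still slightly above $\gamma$, because its earlier deviations have raised its estimate of $L$. By Lemma 1, the reserve left when $U$ turns positive is about $\theta E_2(S)$.

Next, Player 1 makes a long series of unmatched attempts at $H$. Its reserve does not come down to that of Player 2 until time $S^{2-o(1)}$. In the meantime Player 2 deviates about $E_2(S^2)-E_2(S)\approx(2^k-1)E_2(S)$ times, and each deviation costs one unit of reserve. If $2^k-1>\theta$, the reserve runs out before the histories meet, and collusion cannot restart.

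Much of the proof consists of showing that the agents cannot avoid this sequence of events forever through short cycles.

## 5 Algorithms Below the Threshold

If $2^k-1<\theta$, part of the reserve survives, and the agents return to $H$ together.

**Proposition 2 (The threshold is sharp).** *Let $a=1$ and $0\le k<k^*$.*

*(a) Almost surely, the agents either collude recurrently or learn to compete. Both outcomes have positive probability.*

*(b) Given any state at time $t_0$ with $u\ge\sqrt{t_0}$ and $r\ge\sqrt{t_0}$, the probability of recurrent collusion is $1-o(1)$ as $t_0\to\infty$, uniformly in the state.*

In particular, no choice of $\lambda_1$ and $\lambda_2$ makes the schedules $\lambda_i/t$ guarantee competition, whatever the payoffs. Infinite exploration combined with greedy play in the limit is the standard condition for convergence of a single learner (Singh et al., 2000). Here it does not ensure convergence to a strictly dominant action.

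## 6 Eventually Deterministic Algorithms

When $E(\infty)<\infty$, the agents eventually stop deviating. Their histories usually differ at that point, so the lock-step argument of Douglas et al. does not apply. Greedy agents turn out not to need equal histories.

**Proposition 3.** *Suppose that no player deviates from some state onward. Then play is eventually constant at $(H,H)$ or at $(L,L)$. If $x,y\ge1$ in that state, play settles at $(H,H)$ if and only if $\min_i\xi_{i,H}>\gamma/\beta$ in that state.*

**Proposition 4.** *If $a>1$, or if $a=1$ and $k<0$, then almost surely the agents learn to collude or learn to compete. Both outcomes have positive probability.*

## 7 Discussion

The greedy-in-the-limit class contains two boundaries. Permanent collusion becomes impossible once total exploration is infinite. Recurrent collusion becomes impossible only when exploration passes $(\log t)^{k^*}$. For $(\beta,\gamma)$ equal to $(.6,.4)$, $(.75,.25)$ and $(.9,.1)$, the exponent $k^*$ is approximately $1.70$, $3.32$ and $6.36$.

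### 7.1 Extensions

The probability of collusion can be close to one in a natural design.

**Proposition 5.** *Let the agents play uniformly at random until time $t^*$ and then follow a fixed schedule covered by Proposition 2 or Proposition 4. As $t^*\to\infty$, the probability of recurrent or permanent collusion, respectively, tends to $1$ if $\gamma<\beta/2$ and to $0$ if $\gamma>\beta/2$.*

Douglas et al. show that the estimates at the end of a long uniform experiment are very unlikely to be collusive. Proposition 5 shows that this protection can disappear when the agents keep updating.

### 7.2 Policy implications

**Competition does not require persistent randomness.** In this model, a polylogarithmic number of experiments is enough.

**The decay rate decides whether competition is certain.** Multiplying a $1/t$ schedule by a constant never restores the guarantee, and neither does giving the firms different constants.

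**A long period of low prices need not mean convergence.** Below the threshold, such a period can be the stage in which the agents resynchronize.

### 7.3 Future work

**Remaining schedules.** We have not settled $k=k^*$ or agents with different exponents, and we make no claim about constant exploration.

**Finite horizons.** Our results are asymptotic, and successive episodes lengthen very quickly. A simulation would typically show only the first of them.

**Richer markets.** Identity (2) uses two players, two prices and noiseless symmetric payoffs. It remains open whether a similar threshold exists without these features.

## 8 Appendix

### 8.1 Notation and Tools

The positive constants $c,C$ depend only on $\beta,\gamma,a,k,\lambda_1,\lambda_2$ and may change from line to line. "Late" means after a sufficiently large time. In particular, $e_t$ is decreasing at late times.

A *run* is a maximal interval of collusive rounds, and its first round is an *entry*. An *interlude* is a maximal interval of non-collusive rounds. The *mass* of a set of rounds is the sum of $e_t$ over it. We write $N(t)$ for the number of noisy rounds before $t$ and $\mathcal F_t$ for the history at time $t$.

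Let $A_1=(\beta-\gamma)z-(1-\beta)y$ and $A_2=(\beta-\gamma)z-(1-\beta)x$. Then

$$D_1=wA_1-x(\gamma z+y),\qquad D_2=wA_2-y(\gamma z+x). \tag{3}$$

One round has the following effects.

| Outcome | Change in $D_1$ | Change in $D_2$ | Change in $U$ |
|---|---|---|---|
| $(H,H)$ | $A_1$ | $A_2$ | $-(1-\beta)$ |
| $(H,L)$ | $-(\gamma z+y)$ | $-(W+y)$ | $0$ |
| $(L,H)$ | $-(W+x)$ | $-(\gamma z+x)$ | $0$ |
| $(L,L)$ | $\gamma r_1$ | $\gamma r_2$ | $\gamma$ |

We also use

$$D_{\rm lead}=\gamma z(\alpha w-u)-v(W+u),\qquad D_{\rm fol}=\gamma zr-u(W+v),$$

which satisfy $D_{\rm lead}-D_{\rm fol}=dU$. Each of $D_1,D_2,D_{\rm lead},D_{\rm fol}$ changes by at most $t$ in round $t$. A quiet round increases $w$, $u$, $v$ or $z$ according as it is a collusive, leader, follower or competitive round.

When $E(\infty)=\infty$, we use four standard facts.

**(P1) Averaging.** Let $X_s$ be uniformly bounded, $\mathcal F_{s+1}$-measurable, and zero when round $s$ is quiet. By the Hájek–Rényi martingale inequality and $\sum_{s\ge t_0}e_s/E(s+1)^2\le1/E(t_0)$,

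$$\Pr\Big(\exists t:\ \Big|\sum_{t_0\le s<t}\big(X_s-\mathbb E[X_s\mid\mathcal F_s]\big)\Big|>\eta E(t)\ \Big|\ \mathcal F_{t_0}\Big)\le\frac{C}{\eta^2E(t_0)} .$$

Hence these centered sums are $o(E(t))$ almost surely. In particular, $N(t)\le2E(t)=o(t)$ at late times.

**(P2) Calm times.** Fix a small $\zeta>0$. Call $\tau$ *calm* if, for every $n\ge1$, at most $\zeta n$ of the $n$ rounds starting at $\tau$ are noisy. A late stopping time $\tau$ is calm with conditional probability at least $1-e_\tau/\zeta$. To see this, dominate the noise by i.i.d. Bernoulli$(e_\tau)$ variables and apply the maximal inequality to their averages, which form a reverse martingale.

**(P3) Windows.** Almost surely, for each $\eta>0$, all late $t$ and all $n\ge\eta/e_t$, at most $\eta n$ of the $n$ rounds starting at $t$ are noisy. Chernoff's inequality bounds each failure probability by $\exp(-\eta n)$. These bounds are summable because $1/e_t\ge t^{a/2}$.

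**(P4) Repeated trials.** Suppose that $\tau_1<\tau_2<\cdots$ are stopping times and $\Pr(B_n\mid\mathcal F_{\tau_n})\ge p>0$ on $\{\tau_n<\infty\}$. Then, almost surely, infinitely many $B_n$ occur if all $\tau_n$ are finite. This follows from Lévy's zero–one law applied to $\bigcup_{n\ge m}B_n$.

### 8.2 Supplemental Proofs

#### 8.2.1 Proof of Lemma 1

Clearing denominators gives $(w+x)(y+z)(V_{1,H}-V_{1,L})=D_1$, and similarly for Player 2. Subtraction gives (2), which yields item 1 and the signs of $U$ in items 2 and 3.

In a follower round, $\gamma zr>u(W+v)$ and $\gamma z<W$. In a leader round, $\gamma zr\le u(W+v)$ and $\gamma z>W$. If also $r>0$, then $W+v<W+\alpha w=\theta W$. This proves items 2 and 3.

By (3), $D_i>0$ implies $A_i>0$, which gives item 4. ∎

#### 8.2.2 Proof of Lemma 2

If all late rounds were collusive, (P1) would give $y\sim E_1$ and $z=o(E)$. This contradicts $A_1>0$.

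Now suppose that there are finitely many collusive rounds. Let $m(t)$ count the leader and follower rounds before $t$. Each quiet one increases $x$ or $y$ from a value below $\alpha w$, so $m\le2\alpha w+2+N$. The outcome $(H,H)$ has probability at most $e_t$ in such a round and at most $e_t^2$ in a competitive round. Since $e_t\to0$, (P1) gives $w=o(m)+o(E)$.

It follows that $w=o(E)$ and $m=O(E)$, so non-competitive rounds have mass $o(E)$. Applying (P1) to the competitive rounds gives $x\ge(1-o(1))E_1$ and $y\ge(1-o(1))E_2$. Thus $r_1,r_2\to-\infty$. ∎

#### 8.2.3 The structure of a breakdown

Throughout this subsection, $E(\infty)=\infty$. We fix $M\ge3/\gamma$, then a sufficiently small $\kappa>0$, and then a sufficiently small $\zeta>0$. Define the region

$$\mathcal R=\{u\le\kappa w,\ \ t\le4w/\gamma\}.$$

A *release* is a leader round in $\mathcal R$. A collusive round is *lean* if $u\le\kappa w/2$ and $z\le2w/\gamma$. Since $v<\alpha w$ and $1+\alpha<1/\gamma$, a lean round has $t\le(3/\gamma+\kappa/2)w$ and lies in $\mathcal R$.

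We record two facts about $\mathcal R$.

**(R1)** If $D_{\rm lead}\le0$ and $\gamma z\ge W/2$ in $\mathcal R$, then $v\ge\gamma z(\alpha w-u)/(W+u)\ge\alpha w/8$. Hence $d\ge\alpha w/16$.

**(R2)** If an entry follows a competitive or follower round in $\mathcal R$, then $U\le C$ at the entry. Indeed, that round has $D_{\rm lead}\le0$ and $D_{\rm fol}\ge-t$, so $dU\le t$. If $U\ge0$, apply (R1).

**Lemma 3 (Persistence).** *There is $h=h(\kappa)>0$ with the following property. If a collusive round $t$ is calm and not lean, its run includes the time $t'$ by which $\lfloor ht/2\rfloor$ further noisy rounds have been played. If $z>2w/\gamma$ at time $t$, one may take $h=\alpha\gamma/4$.*

*Proof.* We first show that $\min_iA_i\ge ht$. If $z>2w/\gamma$, then $t\le2z$, and $v<\alpha w$ gives $A_i\ge\alpha U\ge\alpha\gamma t/4$. Otherwise $u>\kappa w/2$ and $t\le4w/\gamma$. In that case $A_i>0$ gives $z\ge cu$, and (3) gives $A_i>\gamma uz/w\ge c\kappa^2t$.

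Proceed by induction to a time $t+n\le t'$. Up to that time, $A_i\ge ht/2$ and $x+y+z\le3t/2$. If $w\ge2t/h$, then $D_i>0$ by (3). Otherwise $t+n\le4t/h$, and

$$D_i(t+n)-D_i(t)\ge(1-\zeta)n\,ht/2-\zeta n\cdot4t/h\ge0 .\qquad∎$$

At time $t'$ we have $t\le3N(t')/h$ and $x+y+z\le3t/2$. Almost surely, therefore, $w(t')/t'\to1$ along late rounds of this kind, and $t'$ is lean.

**Lemma 4 (Confinement).** *Almost surely, after any late lean round the state remains in $\mathcal R$ up to and including the next leader round, or forever if there is none.*

*Proof.* Argue by induction on $t$. The preceding state is in $\mathcal R$, so $N(t)=o(w)$. There has been no leader round, so $u\le\kappa w/2+N\le\kappa w$. A quiet round increases $v$ only when $v<\alpha w$, so $v\le\alpha w+1+N$.

A quiet round increases $z$ only when $\gamma z(\alpha w-u)\le v(W+u)$. For small $\kappa$ this implies $z+1\le2w/\gamma$, so $z\le2w/\gamma+N$. Adding these bounds gives $t\le(3/\gamma+\kappa+o(1))w\le4w/\gamma$. ∎

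**Lemma 5 (Release).** *Let $\tau$ be a late calm release with Player 1 as leader, and let $w_0=w(\tau)$. Then Player 2 prefers $L$ at least until $x\ge cw_0$. The next collusive round, if there is one, has $z\ge Mw$.*

*Proof.* Consider the first $n\le\alpha w_0/4$ rounds from $\tau$, and suppose that Player 2 prefers $L$ in all of them. In these rounds $t\le Cw_0$ and $r_1\ge\alpha w_0/2$. By Lemma 1, $r_2\le\theta\kappa w_0+\alpha\zeta n$.

Among the quiet rounds, let $m$ have outcome $(H,L)$ and let $\ell$ have outcome $(L,L)$. Calmness gives $m\ge1$. We have $D_1>0$ at $\tau$ and $D_1\le0$ in the last of the $\ell$ rounds. The table therefore gives

$$(\ell-1)\gamma\alpha w_0/2\le C(m+\zeta n)w_0 .$$

Since $n\le\ell+m+\zeta n$, it follows that $m\ge cn$. Consequently,

$$D_2(\tau+n)\le-m(1-\beta)w_0+C(\kappa+\zeta)nw_0<0 .$$

By induction, Player 2 prefers $L$ for $\lfloor\alpha w_0/4\rfloor$ rounds, and by then $x\ge cw_0$.

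Suppose that the next collusive round has $z<Mw$. At that round $t\le CMw$, so calmness gives $w-w_0\le C\zeta Mw_0$. Hence $r_2\le C(\kappa+\zeta M)w_0$. Now $D_2>0$ implies

$$z>\frac{xW}{\gamma r_2}\ge\frac{cw}{\kappa+\zeta M}\ge Mw,$$

a contradiction. ∎

An interlude can avoid a release if both players switch to $H$ in the same round. The next lemma bounds the probability of this away from one. For $b>0$, a *$b$-gate* is a non-collusive round in $\mathcal R$ with $-2b\le e_tU\le-b$.

**Lemma 6 (Gates).** *There is $c_0>0$ such that the following holds whenever $b/e_t\le c_0t$ for all late $t$. From any late $b$-gate, with conditional probability at least some $p(b)>0$, no collusive round occurs before the process has had a leader round or left $\mathcal R$.*

*Proof.* Let $t$ be the gate, let Player 1 be the leader, and put $n_0=b/e_t$. For small $c_0$ we have $\gamma z\ge W/2$. Since $U<0$, the leader prefers $L$, and (R1) gives $y\ge\alpha w/8$.

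*Step 1: simultaneous switches.* Keep $w$ fixed. Call an integer $x\le2\kappa w$ *resonant* if, for some $y\ge\alpha w/8$ and $z\ge W/(2\gamma)$, the state $(w,x,y,z)$ is competitive and $(w,x,y,z+1)$ is collusive. In that case $r_1,r_2>0$, and both

$$Z_1=\frac{y(W+x)}{\gamma r_1}\quad\text{and}\quad Z_2=\frac{x(W+y)}{\gamma r_2}$$

lie in $[z,z+1)$. In particular, $r_2\le2\theta x$. Direct expansion gives

$$Z_2-Z_1=\frac{(y-x)(W+x)\,(y-Y(x))}{\gamma r_1r_2},\qquad Y(x)=\alpha w-\theta x+\frac{\theta x^2}{W+x}.$$

So $Y(x)$ lies within $C_1x/w$ of an integer, where $C_1=C_1(\beta,\gamma)$.

For a fixed positive integer $J$, write $Y(x+J)-Y(x)=-\theta J+\theta g$. The derivative of $x^2/(W+x)$ lies between $x/(2W)$ and $2x/W$, so

$$\frac{J(x+J)}{4W}\le g\le\frac{2J(x+J)}{W}.$$

If $x$ and $x+J$ were both resonant, $-\theta J+\theta g$ would be within $2C_1(x+J)/w$ of an integer. If $\theta$ is not an integer, this is impossible for $J=1$ and small $\kappa$. If $\theta$ is an integer, it is impossible for $J>8C_1$ and $\kappa$ small enough that $\theta g<1/2$. Thus we can choose $j\in\{0,J\}$ such that $x(t)+j$ is not resonant.

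*Step 2: reaching a non-resonant value.* Put $m=\lfloor n_0/(2\gamma)\rfloor$ and $n=\lceil C_2n_0\rceil$, with $C_2$ large. Choose $c_0$ so that $n\le t$. Select $j$ indices from $\{1,\dots,m\}$. Consider the path on which, during the next $n$ rounds, Player 1 deviates in the competitive rounds with these indices and there are no other deviations.

Until Player 1 prefers $H$, the count $w$ is constant and $U$ does not fall. The quantity $D_1$ rises only in quiet competitive rounds. After such a round, $D_2\le\gamma\alpha w$, so $D_1\le\gamma\alpha w+dU$. This is negative while $U\le-n_0/2$. Hence Player 1 does not switch during the first $m$ competitive rounds.

Initially $D_2\le2n_0t$. Each follower round requires $D_2>0$ and lowers it by at least $W/2$. Each competitive round raises it by at most $\gamma\alpha w$. So the number of follower rounds is at most $C$ times the sum of $n_0$ and the number of competitive rounds. For large $C_2$, either Player 1 switches by time $t+n$, or at least $3n_0/\gamma+J$ competitive rounds have been played by then.

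In both cases all $j$ deviations take place. The $\binom mj$ paths are distinct, and their total probability is at least $\binom mj(ce_t)^j(1-e_t)^n$. This is bounded below by a positive constant depending on $b$.

*Step 3: conclusion.* If Player 1 switches by time $t+n$, non-resonance makes the resulting round a leader round. Otherwise $U(t+n)\ge n_0$, and we require in addition that $t+n$ be calm. Then $U\ge n_0$ for as long as the rounds remain competitive, so no follower round can end that stretch. At a competitive round $s$ of the stretch that lies in $\mathcal R$, (R1) gives $D_{\rm fol}\le-dU<-s$. The next round is therefore not collusive. ∎

**Lemma 7 (Releases recur).** *Suppose that $te_t\to\infty$. Almost surely, if there are infinitely many collusive rounds, there are infinitely many releases.*

*Proof.* Work on the event that there are infinitely many collusive rounds and finitely many releases. We derive a contradiction outside a null set.

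*Step 1: confinement.* By (P2), (P4) and Lemma 3, there are arbitrarily late lean rounds. By Lemma 4, all late states lie in $\mathcal R$, and there are no late leader rounds. Thus $w\asymp t$ and $u=O(E)=o(w)$. During a late interlude, $w$ changes by $o(w)$. By Lemma 2 there are infinitely many entries.

*Step 2: eventually $U\le-1/e_t$.* At a late entry $t$, $U\le C$ by (R2). With probability bounded below, the next $\lceil4/((1-\beta)e_t)\rceil=o(t)$ rounds are quiet. By (P4), $e_tU<-2$ infinitely often. By Lemma 6 and (P4), there are only finitely many $1$-gates.

If also $e_tU>-1$ infinitely often, then $e_tU$ crosses $[-2,-1]$ upward at arbitrarily late times, with all intermediate rounds collusive. During a crossing that starts at $t$, the quantity $U(s)+1/e_s$ rises by at least $1/e_t$. Since $1/e_{s+1}-1/e_s\to0$, it rises by at most $2$ in any round and falls by at least $(1-\beta)/2$ in a quiet collusive round. The crossing thus has length at least $1/(2e_t)$, and a fixed positive fraction of its rounds are noisy. This contradicts (P3).

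*Step 3: $z=o(w)$.* Suppose not. Noisy rounds contribute only $o(w)$ to $z$, so for some $\delta>0$ there are arbitrarily late competitive rounds with $z\ge\delta w$. At such a round, $D_{\rm fol}\le0$ gives $r\le o(w)$. Hence $d\ge\alpha w/2$ for the rest of the interlude.

At the last competitive round $t$ of that interlude, $D_{\rm lead}\le dU\le-ct/e_t$. Suppose that it is followed by $n$ follower rounds, $\nu$ of them noisy. Each quiet one lowers $D_{\rm lead}$ by at least $ct$, and $D_{\rm lead}>0$ at the next entry. So $\nu\ge c(n+1/e_t)$, which contradicts (P3).

At collusive rounds, $A_i>0$ gives $v\le Cz$. Since $v$ is nondecreasing, we now have $v=o(w)$ at all times, $w\sim t$ and $U\sim-W$.

*Step 4: there is a constant $C_0$ such that all late follower rounds have $d<C_0$.* Otherwise, by (P4), some late follower round $\tau$ with $d\ge C_0$ is calm. Consider the first $n$ rounds from $\tau$ within its interlude, and let $\ell$ of them be quiet and competitive. Each of these raises $D_{\rm fol}$ by at least $\gamma\alpha w/2$, whereas a quiet follower round lowers it by $\gamma z+u=o(w)$. Since $D_{\rm fol}>0$ at $\tau$ and $D_{\rm fol}\le0$ in competitive rounds,

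$$(\ell-1)\gamma\alpha w/2\le o(w)\,n+2w\zeta n .$$

Hence $\ell\le1+n/10$, and $d(\tau+n)\ge C_0-1+n/2$.

Let $\tau+n$ be the next entry. If no competitive round has occurred since $\tau$, calmness and the table give $D_{\rm lead}(\tau+n)<0$. If one has occurred, counting from the last one gives $D_{\rm fol}(\tau+n)\le2w(1+\zeta n)$. Then

$$D_{\rm lead}=D_{\rm fol}+dU\le2w(1+\zeta n)-(C_0-1+n/2)W/2<0$$

for large $C_0$ and small $\zeta$. In both cases $\tau+n$ is not collusive, a contradiction.

*Step 5: contradiction with Step 4.* Step 4 gives $d=O(E)$, so $x,y=O(E)$. Competitive rounds have $z\le Cv$, so $z=O(E)$ as well.

Take a late entry $t$ and label the players so that $y\ge x$. Then $0<D_1\le t$, and (3) gives $A_1=O(1+E^2/t)$. Consider $K=\lceil C_0\rceil+\lceil5/(1-\beta)\rceil$ consecutive blocks of $\lceil1/e_t\rceil$ rounds. With probability bounded below, Player 2 never deviates in these blocks, and Player 1 deviates exactly once in each, during its first half. By (P4), this pattern follows arbitrarily late entries.

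If one of these deviations ends a run, collusion resumes within $O(1)$ rounds. Indeed, both $D_i$ are then at least $-2t$, Step 4 allows at most $C_0$ quiet follower rounds, and each quiet competitive round raises both $D_i$ by at least $\gamma\alpha w/2$. So all $K$ deviations occur in collusive rounds. Each raises $d=y-x$ by one and lowers $D_1$ by at least $(1-\beta)t/2$.

Over the blocks, $A_1$ changes by $O(1)$. The quiet collusive rounds therefore add a total of $O((1+E^2/t)/e_t)=o(t)$ to $D_1$. At each entry $D_1\le(1+o(1))t$, so $D_1\le2t$ throughout. It follows that one of the last $\lceil5/(1-\beta)\rceil$ deviations ends a run. In the next round $d\ge C_0$ and $D_2=D_1-dU\ge-2t+C_0W/2>0$, provided $C_0$ is large. This is a follower round of the kind excluded by Step 4. ∎

To obtain the exact constant $\theta$, we also need to show that interludes without a release use little exploration. Call an interlude *stalled* if it ends, contains no leader round, and lies in $\mathcal R$ together with the entry that follows it.

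**Lemma 8 (Stalled interludes).** *Let $a=1$, $k\ge0$ and $\eta>0$. Given $\mathcal F_{t_0}$, the following holds with probability $1-o(1)$ as $t_0\to\infty$, uniformly in the state. For every $t$, every string of consecutive stalled interludes within $(t_0,t]$ has mass at most $3\eta E(t)$.*

*Proof.* We may take $\eta$ small. By (P1), we may assume that for every $t$ there are at most $2E(t)$ noisy rounds in $[t_0,t)$. Each new interlude follows a noisy round, so at most $2E(t)$ interludes begin in $(t_0,t]$.

Consider a stalled interlude that starts at $S$. Throughout it, $t\le(4/\gamma)(S+2E(t))$, so it ends by time $CS$. It has mass at most $CSe_S$ and contains at most $P=O(E(S))$ noisy rounds.

Put $n=\eta/e_S$. Call the interlude *long* if it has more than $n$ rounds. The other interludes have total mass at most $2\eta E(t)$. If $k<1$, there are no long interludes, so assume $k\ge1$.

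We claim that every long stalled interlude contains a $b$-gate, where $b=c'\eta$ for a small constant $c'$. At both ends, $|D_{\rm lead}|\le CS$. Quiet follower rounds lower $D_{\rm lead}$ and quiet competitive rounds raise it, each by an amount between $cS$ and $CS$. Since $P=o(n)$, there are at least $cn$ rounds of each kind. In particular $U$ rises by at least $cn$, and (R2) gives $U(S)\le-cn$.

Let $t'$ be the last competitive round of the interlude. After it, only noisy rounds can raise $D_{\rm lead}$, which must become positive. So $D_{\rm lead}(t')\ge-CPS$, and at most $CP$ follower rounds come after $t'$. Therefore $d(t')\ge cn$. Since $D_{\rm fol}(t')\le0$,

$$U(t')\ge D_{\rm lead}(t')/d(t')\ge-CPS/n=-o(n).$$

Thus $e_tU$ moves from below $-2b$ to above $-b$ in steps of size $o(1)$, which proves the claim. Lemma 6 applies for small $\eta$, because $te_t\ge c$.

Number the interludes that begin after $t_0$ and contain a $b$-gate. Given the history at its first gate, each is stalled with probability at most $1-p$, where $p=p(b)$. The probability that, for some $j$, the $\lceil(2/p)\log(j\log t_0)\rceil$ such interludes starting with the $j$th are all stalled is at most $\sum_j(j\log t_0)^{-2}=o(1)$.

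Outside this event, a string within $(t_0,t]$ contains $O(\log\log t)$ long interludes. Their total mass is $O((\log t)^{k-1}\log\log t)=o(E(t))$. ∎

In particular, almost surely the conclusion of Lemma 8 holds for some $t_0$.

#### 8.2.4 Proof of Proposition 1

Here $te_t\to\infty$, because $k^*>1$. By Lemma 2, it suffices to derive a contradiction on the event that there are infinitely many collusive rounds. Fix a small $\eta>0$ and take $M\ge1/\eta$.

*Step 1: selecting a breakdown.* By Lemma 7, (P4) and Lemma 5, there are infinitely many collusive rounds $t_0$ with $z\ge Mw$. For each, let $\tau$ be the next leader round, which exists by Lemma 7. By (P2) and (P4), we can choose an arbitrarily late $t_0$ for which both $t_0$ and $\tau$ are calm.

Apply Lemma 3 with $h=\alpha\gamma/4$. The run containing $t_0$ reaches a lean round $t_1$ with $t_0\le CE(t_1)$. Hence

$$v(t_0)\le\alpha t_0/M\le C\eta E(t_1),\qquad E(t_0)=o(E(t_1)).$$

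By Lemma 4, the state stays in $\mathcal R$ on $[t_1,\tau]$, so $\tau$ is a release. On $[t_0,\tau)$, only noisy rounds increase $u$. Thus $u(\tau)\le CE(\tau)$.

*Step 2: a sharper bound when $a=1$.* We claim that, with the leader at $\tau$ labeled as Player 1,

$$x(\tau)\le E_2(\tau)+C\eta E(\tau). \tag{4}$$

Fix $t\in[t_1,\tau]$. The interludes completed in $[t_1,t]$ are stalled. An unfinished one lies in $\mathcal R$, so it began after time $ct$ and has mass $O(te_t)=o(E(t))$. By Lemma 8, the non-collusive rounds in $[t_0,t)$ have mass at most $4\eta E(t)$.

If $\lambda_1=\lambda_2$, a collusive round $s$ increases $u$ with probability at most $e_s/2$. Then (4) follows from (P1).

Otherwise, label the players so that $\lambda_1>\lambda_2$. By (P1), noisy rounds in $[t_0,t)$ add $E_2(t)+O(\eta E(t))$ to $x$ and $E_1(t)+O(\eta E(t))$ to $y$. Quiet rounds do not increase $x$ before $t_1$, nor afterward while $x<y$. For small $\eta$, induction gives

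$$x(t)\le E_2(t)+C\eta E(t)<E_1(t)-C\eta E(t)\le y(t)\qquad(t_1\le t\le\tau).$$

So Player 1 is the leader at $\tau$, and (4) holds.

*Step 3: the reserve runs out.* Let Player 1 be the leader at $\tau$, and let $T<\infty$ be the first later time at which Player 2 prefers $H$. On $[\tau,T)$, the reserve $r_2$ changes only when Player 2 deviates. Its expected change is $-p_{2,s}+O(e_s^2)$ in a competitive round $s$ and at most $\alpha p_{2,s}$ in any other round.

In those other rounds Player 1 prefers $H$. There are at most $\alpha w(T)+1+N(T)$ of them, and $w(T)\le\tau+N(T)$. Their mass is therefore at most $\alpha\tau e_\tau+o(E(T))$. Lemma 1 and (P1) give

$$0<r_2(T)\le\theta x(\tau)-\big(E_2(T)-E_2(\tau)\big)+C\tau e_\tau+o(E(T)). \tag{5}$$

Since $\tau e_\tau=O(E(\tau))$, both $E(T)$ and $r_2(T)$ are $O(E(\tau))$. Lemma 5 gives $x(T)\ge c\tau$. From $D_2(T)>0$ we obtain

$$T\ge z(T)>\frac{x(T)W(T)}{\gamma\,r_2(T)}\ge\frac{c\tau^2}{E(\tau)} .$$

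If $a<1$, then $T/\tau\to\infty$ and so $E(T)/E(\tau)\to\infty$, a contradiction.

If $a=1$, then $E_2(T)\ge(2^k-o(1))E_2(\tau)$ and $\tau e_\tau=o(E(\tau))$. Combining (4) and (5) gives $2^k\le1+\theta+C\eta+o(1)$. For small $\eta$, this contradicts $k>k^*$. ∎

#### 8.2.5 Proof of Proposition 2

We first show that, from the states in (b), $r>1$ holds forever with probability $1-o(1)$. Fix a small $\eta>0$ and take $M=3/\gamma$. Runs, interludes and $N$ are now counted from $t_0$. Each of the following events has conditional probability $1-o(1)$, uniformly in the state.

- **(G1)** The error in (P1) is at most $\eta E(t)$, for all $t$, for the following counts: noisy rounds, each player's deviations, and collusive rounds with each of the outcomes $(H,L)$ and $(L,H)$.
- **(G2)** Every entry $s$ is calm, and all rounds in $[s,s+\sqrt s]$ are quiet. The first leader round of each interlude is calm.
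- **(G3)** The conclusion of Lemma 8 holds.

For (G2), the requirement at a stopping time $s$ fails with probability $O(\sqrt s\,e_s)$, and this bound is decreasing in $s$. Apart from the first of each kind, each such time can be assigned to the noisy round that ended the preceding run. The total failure probability is thus

$$O\Big(\sqrt{t_0}\,e_{t_0}+\sum_{s\ge t_0}\sqrt s\,e_s^2\Big)=o(1).$$

Assume (G1)–(G3), and suppose that $T<\infty$ is the first time with $r\le1$. Let $\sigma$ be the last collusive or follower round in $[t_0,T)$. If there is none, put $\sigma=t_0-1$.

*Step 1: $\sigma$ is a follower round.* Between $\sigma+1$ and $T$, the counts $w$ and $v$ change only in noisy rounds. A competitive round with $r>1$ has $\gamma z\le u(W+v)\le Cw^2$. Hence $T\le C(\sigma+N(T))^2$. Since $N(T)\le2E(T)$ is at most polylogarithmic in $T$,

$$T\le C\sigma^2,\qquad r(\sigma+1)\le1+N(T)=O(E(\sigma)). \tag{6}$$

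This excludes $\sigma=t_0-1$, because $r(t_0)\ge\sqrt{t_0}$.

If $\sigma$ were collusive, it would be noisy, since it either ends its run or lowers $r$. By (G2), the run would have lasted at least $\sqrt\sigma/2$ rounds. Then $r(\sigma+1)\ge\alpha\sqrt\sigma/2-O(E(\sigma))$, contradicting (6).

So $\sigma$ is a follower round. Label the follower as Player 2. From $U<0$ and $v<\alpha w$ we get $\sigma\le Cw(\sigma)$. By (6), $v=\alpha w-O(E(\sigma))$ at time $\sigma$. Lemma 1 now gives

$$r(\sigma)\ge(\theta-o(1))\,x(\sigma). \tag{7}$$

*Step 2: a lower bound on $x(\sigma)$.* We bound the mass of the non-collusive rounds in $[t_0,\sigma)$. Put $s_0=E(\sigma)^2$. The rounds before $s_0$ have mass $o(E(\sigma))$.

Consider an interlude followed by an entry $s\in[s_0,\sigma]$. This entry is lean. Otherwise, by (G2) and Lemma 3, its run would contain $\lfloor hs/2\rfloor>2E(\sigma)$ noisy rounds and would extend beyond $\sigma$. During the interlude, $w$ changes by at most $2E(\sigma)=o(s)$, so the whole interlude lies in $\mathcal R$. It contains no leader round, since by (G2) and Lemma 5 the entry would then have $z\ge Mw>2w/\gamma$. The interlude is therefore stalled.

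By (G3), those of these interludes that begin after $t_0$ have total mass at most $3\eta E(\sigma)$. At most two pieces remain: one such interlude beginning at $t_0$, and the part before $\sigma$ of the interlude containing $\sigma$. Each ends at a time $s\le Cw(s)$, and $w$ changes by $o(s)$ within it. So each begins after time $cs$ and has mass $O(se_s)=o(E(\sigma))$.

A collusive round $s$ has outcome $(H,L)$ with probability $p_{2,s}(1-p_{1,s})$. Also $x(t_0)\ge\sqrt{t_0}\ge E_2(t_0)$. By (G1),

$$x(\sigma)\ge E_2(\sigma)-C\eta E(\sigma). \tag{8}$$

*Step 3: the reserve survives.* Let $T_1$ be the first time in $(\sigma,T]$ with $x=y$, or $T_1=T$ if there is none. In the rounds strictly between $\sigma$ and $T_1$, the reserve $r=r_2$ falls only when Player 2 deviates. By (6), $E_2(T)\le(2^k+o(1))E_2(\sigma)$. Combining this with (7), (8) and (G1),

$$r(T_1)\ge\big(\theta-(2^k-1)-C\eta-o(1)\big)E_2(\sigma). \tag{9}$$

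Suppose that $T_1<T$. By (6) and (7), $x(\sigma)=O(E(\sigma))$, whereas $y(\sigma)\ge c\sigma$. So $x$ can reach $y$ only with the help of quiet leader rounds. At the last of these before $T_1$, we have $d\le1+N(T)$ and hence $r_1=r+d=O(E(\sigma))$. Since $D_1>0$ in that round,

$$T_1\ge z>\frac{yW}{\gamma r_1}\ge\frac{c\sigma^2}{E(\sigma)} .$$

Together with (6), this gives $E(T)-E(T_1)=o(E(\sigma))$. Only noisy rounds lower $r$ on $[T_1,T)$, so (G1) gives $r(T)\ge r(T_1)-C\eta E(\sigma)$.

In either case, (9) holds for $r(T)$ with a larger constant. Since $2^k<1+\theta$, its right side exceeds $1$ for small $\eta$ and large $t_0$. This contradicts the definition of $T$. Hence $r>1$ forever with probability $1-o(1)$. By Lemma 2, there are then infinitely many collusive rounds.

*Step 4: the share of collusive outcomes.* We show that infinitely many collusive rounds imply $\limsup w/t=1$ almost surely.

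If $k\le1$, then $te_t$ is bounded. For each fixed $K$, the rounds from a late collusive round $t$ to $Kt$ are all quiet with probability bounded below. By (P4), $\limsup w/t\ge1-1/K$.

If $k>1$, Lemmas 7 and 5, with (P4), give infinitely many collusive rounds that are not lean. Infinitely many of these are calm, and the remark after Lemma 3 applies.

Together with Lemma 2, this proves (b) and the dichotomy in (a).

*Step 5: both outcomes have positive probability.* Every finite continuation of the first two rounds has positive probability. We can therefore reach a state with $x=y=\lceil\sqrt{t_0}\rceil$ and $z\le1$, to which (b) applies when $t_0$ is large.

We can also reach a state with $r_1,r_2<0$. From there all rounds are competitive unless both players deviate in the same round. With positive probability this never happens, because $\sum_te_t^2<\infty$. ∎

#### 8.2.6 Proof of Proposition 3

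If a collusive round occurs, all later rounds are collusive by Lemma 1. Suppose that none occurs. Then $w$ is constant. Each leader or follower round increases $x$ or $y$ from a value below $\alpha w$, so there are finitely many such rounds. Play therefore settles at $(L,L)$.

If $r\le0$ initially, one player never prefers $H$, and play settles at $(L,L)$.

Now let $r>0$ and $u\ge1$ initially, and suppose that no collusive round occurs. Only follower rounds lower $r$, each by one. By Lemma 1 they require $r>u\ge1$, so $r$ stays positive. Eventually $w,x,y$ are constant and $z\to\infty$. Then $D_1,D_2\to\infty$, a contradiction. ∎

#### 8.2.7 Proof of Propositions 4 and 5

If $E(\infty)<\infty$, there are almost surely finitely many deviations, and Proposition 3 gives the dichotomy. States with $u\ge1$ and either sign of $r$ are reached with positive probability. From each, there is a positive probability of no further deviation. This proves Proposition 4.

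After uniform play until $t^*$, each outcome count divided by $t^*$ tends to $1/4$ in probability. Thus $r_i/t^*\to(\alpha-1)/4$.

If $\gamma<\beta/2$, this limit is positive. For the schedules of Proposition 2, apply part (b). For summable schedules, the probability of any deviation after $t^*$ tends to zero, and Proposition 3 applies.

If $\gamma>\beta/2$, both reserves are negative with probability tending to one. All later rounds are then competitive unless both players deviate at once. This has probability at most $\sum_{t\ge t^*}e_t^2\to0$. ∎
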